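# Sharp Limits on Disturbance Propagation in Network Synchronization Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case gain in disturbance energy across a cutset is studied for connected networks of identical linear subsystems. The networks have weighted degree at most $k$, opposite coupling weights within a factor $\nu$ of each other, and at most $M\mu^r$ vertices within distance $r$ of any vertex, where $\mu>1$. For subsystems whose imaginary-axis eigenvalues are simple, the gain is bounded independently of network size if the master stability region contains, apart from the origin, the ellipse with center $k$ and semi-axes $k$ and $k(\mu\nu-1)/(\mu\nu+1)$. The ellipse is sharp: if the region is nonempty and omits an interior point, then for some $M$ the gain can grow exponentially with the distance from the cutset. If the sufficient condition holds for some such ellipse, the worst gain over all undirected networks with at most $N$ vertices and degree at most $k$ has an explicit polynomial growth exponent, smaller than one. For swing dynamics, the gain is bounded for every $M$ exactly when the damping is at least $\sqrt{2k}\,(\mu\nu-1)/(\mu\nu+1)$.

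## I. Introduction

Whether identical coupled systems synchronize is decided by a spectral test: the nonzero Laplacian eigenvalues must lie in the subsystem's master stability region [2]. The test does not say whether a local disturbance grows as it travels through the network.

Roy, Sarker, and Xue [1] made this question precise by comparing the response energy beyond a cutset with the largest energy on the cutset. They proved that the energy cannot increase if the network synchronizes and a local closed loop has gain at most one. Their test sees the graph only through its weighted degrees. When it fails, two very different outcomes remain possible. Disturbances may grow by a fixed factor, or the growth may compound without limit as the network is enlarged.

For chains, this distinction is the subject of string stability [3], [4]. Both size-independent bounds [5] and exponential amplification under asymmetric coupling [6] are known there, and stability of an associated ring has been used as a conjectural guide [7]. Definitions for general networks are given in [8], and sufficient conditions of local small-gain type in [9]. To our knowledge, no sharp criterion accounts for the large-scale geometry of a general network.

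This article gives two such results, for subsystems with any number of channels and with simple imaginary-axis eigenvalues.

1) For bidirectionally coupled networks of bounded weighted degree, the boundary between bounded and exponential amplification is an ellipse in the master stability plane (Theorems 1 and 2). Volume growth and coupling asymmetry enter only through their product. As the product increases from $1$ to $\infty$, the ellipse opens from the real interval of the spectral test to the disc of the local test in [1]. Only tangential contact with the ellipse is left undecided.

2) For subsystems that meet the ellipse condition for some value of that product, the exact growth exponent of the worst gain is found over all undirected networks of bounded weighted degree (Theorem 3).

Related ellipses are known in spectral theory. They are the $\ell^p$ spectra of regular trees [10]. Uhl and Seifert [11] conjectured an elliptical enclosure for the eigenvalues of Markov generators, which Kolchinsky, Ohga, and Ito [13] proved after a weaker version in [12]. Subexponential volume growth is known to make the $\ell^p$ spectrum independent of $p$ [14], [15]. These results locate spectra. A propagation bound must also hold uniformly over cutsets, and as the frequency response approaches the ellipse at the origin, as it does whenever the subsystem has an integrator. We obtain this uniformity from an $\ell^p$ estimate whose exponent depends on frequency. Reducing $\ell^p$ estimates to two-point inequalities is a familiar device for symmetric Markov semigroups [16]. Exponential weights and the Doob transform are also standard.

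Sections II and III give the model and definitions. Section IV contains the theorems and proofs, and Section V treats the planar example of [1].

## II. Model

The model is that of [1], with the global coupling strength absorbed into the weights:
$$
\dot{\mathbf x}_i=A\mathbf x_i+B\Big(\sum_{l\ne i}g_{il}(\mathbf y_l-\mathbf y_i)+\gamma_i\mathbf w\Big),\qquad \mathbf y_i=C\mathbf x_i . \tag{1}
$$
Here $i$ ranges over a finite set $\mathcal V$ of at least two vertices, and $g_{il}\ge0$. The coefficient $\gamma_i$ is $1$ at one source vertex and $0$ elsewhere. The initial state is zero, and $\mathbf w$ is locally square integrable.

The graph $\Gamma$ has an edge from $l$ to $i$ when $g_{il}>0$, and is assumed strongly connected. Its Laplacian $L$ has off-diagonal entries $-g_{il}$ and zero row sums. The subsystem transfer matrix is $G(s)=C(sI-A)^{-1}B$, and $\mathrm j$ is the imaginary unit.

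The complement of the master stability region is the closed set
$$
\Lambda=\{\lambda\in\mathbb C:\ A-\lambda BC\text{ is not Hurwitz}\}.
$$
The network synchronizes exactly when no nonzero eigenvalue of $L$ lies in $\Lambda$ [2]. We assume throughout that $\Lambda\ne\mathbb C$, since otherwise no network synchronizes.

For $k>0$, $\mu>1$, $\nu\ge1$ and $M\ge1$, let $\mathcal G(k,\mu,\nu,M)$ be the class of networks such that, for all $i,l$ and $r\ge0$,
$$
\sum_{l\ne i}g_{il}\le k,\qquad g_{il}\le\nu g_{li},\qquad \#\{l:\operatorname{dist}(i,l)\le r\}\le M\mu^r .
$$
Distance counts edges. The case $\nu=1$ is that of undirected networks. No lower bound is placed on the positive weights.

## III. Propagation Gain Definition

As in [1], a *separating cutset* $\mathcal V_C$ comes with a partition $\mathcal V=\mathcal V_1\cup\mathcal V_C\cup\mathcal V_B$ in which no edge leads from $\mathcal V_1$ to $\mathcal V_B$ and the source lies outside $\mathcal V_B$. Write $E_i(T)=\int_0^T\|\mathbf y_i(t)\|^2dt$.

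**Definition 1.** The *propagation gain* $\mathcal K(\Gamma)\in[0,\infty]$ is the infimum of the constants $K\ge0$ such that
$$
E_b(T)\le K\max_{c\in\mathcal V_C}E_c(T)
$$
for every source, disturbance, separating cutset, vertex $b\in\mathcal V_B$, and horizon $T$.

A synchronizing network is propagation stable in the sense of [1] exactly when $\mathcal K(\Gamma)\le1$. Boundedness of $\mathcal K$ over a class is related to this property as string stability is to strict string stability. Taking the source alone as the cutset shows that $\mathcal K$ also bounds every other response relative to the response at the source.

For $\chi>1$, put $\tau_\chi=(\chi-1)/(\chi+1)$ and
$$
\mathcal E_\chi=\{x+\mathrm jy:\ y^2\le\tau_\chi^2\,x(2k-x)\}.
$$
This is the filled ellipse with center $k$ and semi-axes $k$ and $k\tau_\chi$.

**Definition 2.** The subsystem meets the *ellipse condition at $\chi$* if $\Lambda\cap\mathcal E_\chi\subseteq\{0\}$.

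## IV. Propagation Gain Analysis

### A. Size-Independent Bound

**Theorem 1.** *Suppose that the imaginary-axis eigenvalues of $A$ are algebraically simple and that the ellipse condition holds at $\chi=\mu\nu$. Then, for every $M$, all networks in $\mathcal G(k,\mu,\nu,M)$ synchronize, and*
$$
\sup_{\Gamma\in\mathcal G(k,\mu,\nu,M)}\mathcal K(\Gamma)<\infty .
$$
*If $A$ is also Hurwitz, there are $K,\eta>0$ such that, throughout the class,*
$$
E_b(T)\le Ke^{-\eta\operatorname{dist}(b,\mathcal V_C)}\max_{c\in\mathcal V_C}E_c(T).
$$

The proof uses four lemmas. The first two bound a scalar response at one complex frequency, and the other two pass to signal energies. The letter $K$ denotes constants that may change from line to line. They never depend on the individual network, cutset, vertex, disturbance, or horizon.

Let $\chi\ge1$. Call a triple $(p,\theta,h)$ with $p>2$ and $0<h\le1$ *$\chi$-admissible* if
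$$
\operatorname{Re}\Big[e^{-\mathrm j\theta}\big(a|u|^{p-2}\bar uv+a'|v|^{p-2}\bar vu\big)\Big]\le h\big(a|u|^p+a'|v|^p\big) \tag{2}
$$
for all $u,v\in\mathbb C$ and all $a,a'>0$ with $1/\chi\le a/a'\le\chi$.

**Lemma 1.**

*(i) If $\chi>1$ and $\sin\theta\ne0$, a $\chi$-admissible triple is given by*
$$
p=\frac{2}{(1-\tau_\chi^2)\sin^2\theta},\qquad h=h_\chi(\theta):=\sqrt{\cos^2\theta+\tau_\chi^2\sin^2\theta}.
$$

*(ii) For any $p>2$ and any $\theta$, a $1$-admissible triple is given by*
$$
h^2=\max_{x\ge0}\frac{\cosh\beta x+\cos2\theta}{\cosh x+1},\qquad \beta=1-\frac2p. \tag{3}
$$

*Proof.* The case $uv=0$ is trivial. Otherwise put $X=|u|^p$, $Y=|v|^p$ and $\varepsilon=2/p$. Maximizing over the relative phase of $u$ and $v$ bounds the left side of (2) by $\sqrt J$, where
$$
J=a^2X^{2-\varepsilon}Y^\varepsilon+a'^2X^\varepsilon Y^{2-\varepsilon}+2aa'XY\cos2\theta .
$$
The weighted arithmetic–geometric mean inequality gives $X^{2-\varepsilon}Y^\varepsilon\le(1-\varepsilon)X^2+\varepsilon XY$, and likewise with $X,Y$ exchanged. Hence
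$$
J\le(1-\varepsilon)(aX+a'Y)^2+XY\big[\varepsilon(a+a')^2-4aa'\sin^2\theta\big].
$$
In case (i) the bracket is nonpositive, because $4aa'/(a+a')^2\ge1-\tau_\chi^2$. Also $1-\varepsilon=h^2$, so (2) follows.

In case (ii), scale so that $a=a'=1$, $X=e^{x/2}$ and $Y=e^{-x/2}$. Then $J/(X+Y)^2$ is the ratio in (3), which is even in $x$. ∎

Now fix a network of degree at most $k$, a separating cutset, and $b\in\mathcal V_B$. The index $c$ always ranges over $\mathcal V_C$. Put
$$
P=I-L/k,\qquad \zeta=1-\lambda/k .
$$
The matrix $P$ is stochastic. In the coordinate $\zeta$, the ellipse $\mathcal E_\chi$ has support function $h_\chi$. Let $\pi_c$ be the probability that the Markov chain $P$, started at $b$, first meets $\mathcal V_C$ at $c$.

Let $L_B$ be the principal submatrix of $L$ on $\mathcal V_B$, let $\mathbf g_c=(g_{ic})_{i\in\mathcal V_B}$, and define
$$
F_c(\lambda)=\mathbf e_b^T(L_B-\lambda I)^{-1}\mathbf g_c .
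$$
When the inverse exists, $u_b=\sum_cF_c(\lambda)u_c$ is the value at $b$ of the solution of
$$
\sum_lP_{il}u_l=\zeta u_i\qquad(i\in\mathcal V_B) \tag{4}
$$
with boundary values $u_c$.

**Lemma 2.** *Let positive weights $m_i$ satisfy $m_b=1$ and $m_ig_{il}\le\chi m_lg_{li}$. Let $W$ be the total weight of the vertices of $\mathcal V_B$ adjacent to $\mathcal V_C$. Suppose that $(p,\theta,h)$ is $\chi$-admissible and that*
$$
\delta:=\operatorname{Re}(e^{-\mathrm j\theta}\zeta)-h>0 .
$$
*Then $\lambda$ is an eigenvalue of neither $L_B$ nor $L$, and*
$$
\sum_c|F_c(\lambda)|\le h^{-1}(W/\delta)^{1/p}. \tag{5}
$$
*If $p\ge6$, then also, for all complex $u_c$,*
$$
\Big|\sum_cF_c(\lambda)u_c\Big|^2\le4h^{-2}(W/\delta)^{2/p}\sum_c\pi_c|u_c|^2 . \tag{6}
$$

*Proof.* Multiply (4) by $e^{-\mathrm j\theta}m_i|u_i|^{p-2}\bar u_i$, sum over $\mathcal V_B$, and take real parts. For $i,l\in\mathcal V_B$, pair the terms $(i,l)$ and $(l,i)$, and apply (2) with $a=m_iP_{il}$ and $a'=m_lP_{li}$. This includes the case $i=l$. Since the rows of $P$ sum to one,
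$$
\begin{aligned}
\delta\sum_{i\in\mathcal V_B}m_i|u_i|^p
&\le\sum_{i\in\mathcal V_B}\sum_cm_iP_{ic}\big(|u_i|^{p-1}|u_c|-h|u_i|^p\big)\\
&\le Wh^{-p}\max_c|u_c|^p .
\end{aligned}
$$
The last step uses that a summand is positive only if $|u_i|<|u_c|/h$. Zero boundary values therefore force $u=0$ on $\mathcal V_B$, so $L_B-\lambda I$ is invertible. The same computation over all of $\mathcal V$, with no boundary terms, shows that $L-\lambda I$ is invertible. Keeping only the term $i=b$, and maximizing over $|u_c|\le1$, gives (5).

For (6), by continuity we may assume that every $u_c\ne0$. Let $\varphi>0$ solve $(P\varphi)_i=\varphi_i$ on $\mathcal V_B$ with $\varphi_c=|u_c|^2$. Then $\varphi_b=\sum_c\pi_c|u_c|^2$. Set
$$
q=\frac p{2(p-2)}\in\big(\tfrac12,\tfrac34\big],\qquad f_i=\frac{|u_i|}{\sqrt{\varphi_i}},\qquad D_{il}=1-q+q\frac{\varphi_l}{\varphi_i}.
$$
For $i\in\mathcal V_B$ we have $\sum_lP_{il}D_{il}=1$. The arithmetic–geometric mean inequality gives
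$$
(\varphi_l/\varphi_i)^q\le D_{il},\qquad(\varphi_l/\varphi_i)^{1/2}\le2D_{il}.
$$

Multiply (4) by $e^{-\mathrm j\theta}m_i\varphi_i^{-p/2}|u_i|^{p-2}\bar u_i$ and sum as before. This time apply (2) to the numbers $u_i/\varphi_i^q$ and $u_l/\varphi_l^q$, with
$$
a=m_iP_{il}(\varphi_i\varphi_l)^q,\qquad a'=m_lP_{li}(\varphi_i\varphi_l)^q .
$$
The ratio $a/a'$ is unchanged. Since $q(p-2)=p/2$, the result is
$$
(h+\delta)\sum_{i\in\mathcal V_B}m_if_i^p\le h\sum_{i,l\in\mathcal V_B}m_iP_{il}\Big(\frac{\varphi_l}{\varphi_i}\Big)^qf_i^p+\sum_{i\in\mathcal V_B}\sum_cm_iP_{ic}\Big(\frac{\varphi_c}{\varphi_i}\Big)^{1/2}f_i^{p-1}.
$$
The three properties of $D$ now yield
$$
\delta f_b^p\le\sum_{i\in\mathcal V_B}\sum_cm_iP_{ic}D_{ic}\big(2f_i^{p-1}-hf_i^p\big)\le W(2/h)^p,
$$
which is (6). ∎

The weights $\pi_c$ in (6) do not depend on frequency. This is needed because different cutset vertices may carry their energy in different frequency bands.

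**Lemma 3.** *Suppose that the imaginary-axis eigenvalues of $A$ are simple and that the ellipse condition holds at some $\chi>1$. For $\operatorname{Re}s>0$, the matrix $G(s)$ is finite, and each nonzero eigenvalue $t$ of it satisfies $-1/t\in\Lambda$. Given $\lambda_0>0$, there is $K_0$ such that, for all such $s$,*
$$
G(s)=G_0(s)+t(s)\Pi(s),\qquad G_0\Pi=\Pi G_0=0,\qquad\|G_0\|,\|\Pi\|\le K_0 .
$$
*Here $\Pi$ is a projection, and either $\Pi(s)=0$ or $|t(s)|\ge1/\lambda_0$. If $A$ is Hurwitz, one may take $\Pi\equiv0$.*

*Proof.* Letting $\lambda\downarrow0$ shows that $A$ has no eigenvalue with positive real part. The eigenvalue assertion then follows from
$$
\det(sI-A+\lambda BC)=\det(sI-A)\det(I+\lambda G(s)). \tag{7}
$$

Let $s_0$ be an imaginary-axis eigenvalue of $A$, with right and left eigenvectors $v,\ell$ normalized by $\ell v=1$. The residue of $G$ at $s_0$ is $Cv\ell B$, with trace $c_0=\ell BCv$. The corresponding eigenvalue of $A-\lambda BC$ is analytic near $\lambda=0$:
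$$
s(\lambda)=s_0-c_0\lambda+O(\lambda^2). \tag{8}
$$
Suppose $c_0=0$. Then $s(\lambda)-s_0$ is identically zero or vanishes to order at least two. In either case $\operatorname{Re}s(\lambda)\ge0$ for small $\lambda$ on some ray in the open right half-plane. Every such ray begins inside $\mathcal E_\chi$, a contradiction. So $c_0\ne0$.

The matrix $(s-s_0)G(s)$ therefore has a simple eigenvalue near $c_0$, with an analytic spectral projection $\Pi(s)$. Since the residue has rank one, $(s-s_0)G(s)(I-\Pi(s))$ vanishes at $s_0$. Thus $G_0=G(I-\Pi)$ is bounded near $s_0$, while $t(s)\to\infty$. Use this splitting in a small neighborhood of each $s_0$. In the rest of the half-plane $G$ is bounded, and we take $\Pi=0$. ∎

**Lemma 4.** *Under the hypotheses of Lemma 3, let $\lambda_0>0$, and let $\mathcal D$ be compact with $\Lambda\cap\mathcal D\subseteq\{0\}$. There are a compact set $\mathcal Z$ disjoint from $\mathcal D$ and a constant $K$, both independent of the network, with the following property. Suppose that:*

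1. *the spectrum of $L_B$ lies in $\mathcal D$;*
2. *$\sum_c|F_c(\lambda)|\le\alpha_1$ for $\lambda\in\mathcal Z$;*
3. *$|\sum_cF_c(\lambda)u_c|^2\le\alpha_2^2\sum_c\pi_c|u_c|^2$ for all $(u_c)$ and all $\lambda\in\Lambda$ with $0<|\lambda|\le\lambda_0$.*

*Then $E_b(T)\le K(\alpha_1^2+\alpha_2^2)\max_cE_c(T)$. If $A$ is Hurwitz, the third hypothesis and the term $\alpha_2^2$ may be omitted.*

*Proof.* View the subsystems in $\mathcal V_B$ as a system driven by the signals $\mathbf y_c$. Its transfer matrix from $\mathbf y_c$ to $\mathbf y_b$ is $\Phi_c(G(s))$, where
$$
\Phi_c(t)=t\,\mathbf e_b^T(I+tL_B)^{-1}\mathbf g_c=F_c(-1/t).
$$
This scalar function is analytic outside the closed set $\mathcal D'=\{-1/\lambda:\lambda\in\mathcal D\setminus\{0\}\}$, and $\Phi_c(0)=0$. By Lemma 3,
$$
\Phi_c(G(s))=\Phi_c(G_0(s))+\Phi_c(t(s))\Pi(s),
$$
where the last term is absent if $\Pi(s)=0$.

All eigenvalues of $G_0(s)$ lie in the compact set
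$$
\mathcal S=\{0\}\cup\{t:\ 0<|t|\le K_0,\ -1/t\in\Lambda\},
$$
which is disjoint from $\mathcal D'$. Fix a finite system of contours $\mathcal C$ that avoids both sets and has winding number one on $\mathcal S$ and zero on $\mathcal D'$. Put $\mathcal Z=\{-1/t:t\in\mathcal C\}$.

Cramer's rule bounds $(tI-G_0(s))^{-1}$ uniformly for $t\in\mathcal C$ and $\operatorname{Re}s>0$. Cauchy's formula then gives
$$
\|\Phi_c(G_0(s))\|\le a_c:=K\oint_{\mathcal C}|\Phi_c(t)|\,|dt|,\qquad\sum_ca_c\le K\alpha_1 .
$$
For arbitrary vectors $Y_c$, apply Cauchy–Schwarz to the $G_0$ part, and apply the third hypothesis to each coordinate of the vectors $\Pi Y_c$. This gives
$$
\Big\|\sum_c\Phi_c(G(s))Y_c\Big\|^2\le\sum_c\vartheta_c\|Y_c\|^2,\qquad\vartheta_c=2a_c\sum_{c'}a_{c'}+2K_0^2\alpha_2^2\pi_c .
$$
The weights $\vartheta_c$ do not depend on $s$. In particular, the rational transfer matrices are bounded on the right half-plane. Parseval's theorem and causality, applied to the inputs $\mathbf y_c$ truncated at time $T$, give $E_b(T)\le\sum_c\vartheta_cE_c(T)$. Finally, $\sum_c\vartheta_c\le K(\alpha_1^2+\alpha_2^2)$. ∎

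*Proof of Theorem 1.* Any point outside $\mathcal E_\chi$ is strictly separated from it in a direction with $\sin\theta\ne0$. Lemmas 1(i) and 2, with $m_i=1$, thus place the spectra of $L$ and $L_B$ in $\mathcal E_\chi$. (For $L$, this also follows from [13].) So the network synchronizes. It remains to verify the last two hypotheses of Lemma 4 with $\mathcal D=\mathcal E_\chi$.

For $\chi'>\chi$, take $m_i=(\nu/\chi')^{\operatorname{dist}(b,i)}$. Then $m_ig_{il}\le\chi'm_lg_{li}$. With $R=\operatorname{dist}(b,\mathcal V_C)$, the growth bound gives
$$
W\le M\frac{(\chi/\chi')^{R-1}}{1-\chi/\chi'} . \tag{9}
$$

*Near the origin.* Let $\Delta(\lambda)$ be the Euclidean distance from $\lambda$ to $\mathcal E_\chi$, divided by $k$. We use the Łojasiewicz inequality [17, Cor. 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f=0$ implies $g=0$, then $|g|^Q\le K|f|$ for some $Q,K$. The set $\Lambda\cap\{|\lambda|\le1\}$ is compact and semialgebraic, and on it $\Delta$ can vanish only at $0$. Hence $\Delta\ge|\lambda|^Q/K$ there.

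Take a nonzero $\lambda$ in this set, and work in the coordinate $\zeta$. The point $x+\mathrm jy$ of the ellipse nearest to $\zeta$ is within $|\lambda|/k$ of $1$, because projection onto a convex set is nonexpansive. The outer normal there is $(x,y/\tau_\chi^2)$, which has length at least one. Its direction separates $\zeta$ from the ellipse by $\Delta$. Perturbing that direction if necessary, we obtain $\theta$ with
$$
0<|\sin\theta|\le\frac{2|\lambda|}{k\tau_\chi^2},\qquad\operatorname{Re}(e^{-\mathrm j\theta}\zeta)-h_\chi(\theta)\ge\frac\Delta2\ge\frac{|\lambda|^Q}K . \tag{10}
$$

Choose $\chi'=\chi(1+\Delta/2)$. Since $d\tau_\chi/d\log\chi\le1/2$, we have $h_{\chi'}\le h_\chi+\Delta/4$. The triple of Lemma 1(i) for $\chi'$ and $\theta$ therefore satisfies
$$
\delta\ge\Delta/4,\qquad W\le M(1+2/\Delta),\qquad h\ge\tau_\chi,\qquad2/p\le K|\lambda|^2 .
$$
Fix $\lambda_0\le1$ so small that $p\ge6$ whenever $|\lambda|\le\lambda_0$. The constant in (6) is then at most
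$$
4\tau_\chi^{-2}\big(K|\lambda|^{-2Q}\big)^{K|\lambda|^2},
$$
which is bounded on $0<|\lambda|\le\lambda_0$. Thus $\alpha_2\le K$.

*On $\mathcal Z$.* Fix $\chi'>\chi$ so that $\mathcal E_{\chi'}$ is still disjoint from $\mathcal Z$. By compactness, finitely many directions with $\sin\theta\ne0$ separate all points of $\mathcal Z$ from $\mathcal E_{\chi'}$, with a common positive margin. Only finitely many exponents $p$ occur. So (5) and (9) give $\alpha_1^2\le Ke^{-\eta R}$ for some $\eta>0$.

Both assertions now follow from Lemma 4. ∎

### B. Sharpness of the Ellipse

**Theorem 2.** *Suppose that $\Lambda$ meets the interior of $\mathcal E_{\mu\nu}$. Then there are $M$, $\eta>0$, and networks $\Gamma_R\in\mathcal G(k,\mu,\nu,M)$ with $\mathcal K(\Gamma_R)\ge e^{\eta R}$ for all large $R$. The amplification occurs at distance $R$ from the cutset.*

The networks spread a disturbance over many vertices and then refocus it. They are a version of the glued trees of [18] with non-integer branching. To quantify the effect, let $\rho_\chi(\lambda)$ be the smaller modulus of the two roots of
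$$
z^2-(1+\chi)(1-\lambda/k)z+\chi=0 . \tag{11}
$$
Equation (11) says that $\zeta=(z+\chi/z)/(1+\chi)$. Hence, for $0<\rho\le\sqrt\chi$, the set $\{\lambda:\rho_\chi(\lambda)\ge\rho\}$ is the filled ellipse with center $k$ and semi-axes
$$
k\,\frac{\chi/\rho+\rho}{1+\chi},\qquad k\,\frac{\chi/\rho-\rho}{1+\chi}. \tag{12}
$$
In particular, $\rho_\chi>1$ exactly on the interior of $\mathcal E_\chi$.

**Lemma 5.** *Let $\mu_1>1$, $\nu\ge1$, $\chi=\mu_1\nu$, $\lambda_1\in\Lambda$, and $1<\rho<\rho_\chi(\lambda_1)$. There are networks $\Gamma_R$ of degree at most $k$, with $g_{il}\le\nu g_{li}$ and at most $K\mu_1^R$ vertices, whose balls of radius $r$ have at most $4(r+1)(2r+1)\mu_1^r$ vertices, and for which $\mathcal K(\Gamma_R)\ge\rho^{2R}$ for all large $R$.*

*Proof. Construction.* Use layers $0,\dots,2R$, and say that layer $r$ has depth $\min(r,2R-r)$. A layer of depth $r$ has $n_r=\lceil\mu_1^r\rceil$ vertices. Label them by the intervals $I_i$ of the partition of $[0,1]$ into $n_r$ equal parts. For vertices $i,l$ in consecutive layers, of depths $r$ and $r+1$ respectively, set
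$$
g_{li}=\frac{k\mu_1^{r+1}}{1+\chi}|I_i\cap I_l|,\qquad g_{il}=\nu g_{li}.
$$
A vertex of depth $r$ receives total weight $a_r$ from an adjacent deeper layer, and $a_r'$ from each adjacent shallower layer, where
$$
a_r=\frac{k\chi}{1+\chi}\frac{\mu_1^r}{n_r},\qquad a_r'=\frac k{1+\chi}\frac{\mu_1^r}{n_r}\quad(r\ge1),\qquad a_0=\frac{k\chi}{1+\chi},\quad a_0'=0 .
$$
All degrees are thus at most $k$, and $L$ preserves the vectors that are constant on layers. Let $b$ be the vertex in layer $0$, let $\mathcal V_C$ be layer $R$, and put the source in layer $2R$. All cutset vertices then have the same output.

Suppose that $l$ has depth $r'$ and is within distance $r$ of $i$. Every interval along a shortest path has length at most $\mu_1^{r-r'}$, and consecutive intervals overlap. So $I_l$ lies within $(r+1)\mu_1^{r-r'}$ of the midpoint of $I_i$. As $n_{r'}\le2\mu_1^{r'}$, there are at most $4(r+1)\mu_1^r$ such vertices in each of at most $2r+1$ layers.

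*Choice of frequency.* Let $s_1$ be an eigenvalue of $A-\lambda_1BC$ with $\operatorname{Re}s_1\ge0$. Since $\Lambda\ne\mathbb C$, the polynomial $\lambda\mapsto\det(s_1I-A+\lambda BC)$ is not identically zero. Its root $\lambda_1$ therefore persists under small changes of $s_1$. We can thus choose $s$ and $\lambda$ with
$$
\operatorname{Re}s>0,\qquad\det(sI-A+\lambda BC)=0,\qquad\rho_\chi(\lambda)>\rho ,
$$
and with $s$ outside the countable set of eigenvalues of $A$ and of the state matrices of all the $\Gamma_R$. By (7), $G(s)v=-v/\lambda$ for some $v\ne0$.

*Response.* For the input $ve^{st}$, system (1) has an exponential solution whose output on layer $r$ is $u_rve^{st}$. Here $(L-\lambda I)u$ is the indicator vector of the source. We have $u_0\ne0$, since otherwise the layer equations would force $u=0$. For $0\le r<R$,
$$
(a_r+a_r'-\lambda)u_r=a_ru_{r+1}+a_r'u_{r-1}.
$$
This recurrence does not depend on $R$. Its $2\times2$ transfer matrices converge to a matrix whose eigenvalues are the reciprocals of the roots of (11). The limit has spectral radius less than $1/\rho$. In a suitable norm, all but finitely many transfer matrices therefore have norm at most a fixed number less than $1/\rho$. Hence $|u_R|\le\rho^{-R}|u_0|$ for large $R$.

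The state of the exponential solution lies in the reachable subspace, because the resolvent of a matrix is a polynomial in that matrix. An input on $[0,1]$ can thus steer the zero state onto this solution, after which we apply $ve^{st}$. Since the cutset outputs coincide, the inequality of Definition 1 extends to complex inputs by adding the energies of real and imaginary parts. Letting $T\to\infty$ shows that any constant $K$ in that inequality satisfies $|u_0|^2\le K|u_R|^2$. ∎

*Proof of Theorem 2.* Take $\lambda_1\in\Lambda$ in the interior of $\mathcal E_{\mu\nu}$. It is also interior to $\mathcal E_{\mu_1\nu}$ for some $\mu_1\in(1,\mu)$. Apply Lemma 5, and take $M=\sup_r4(r+1)(2r+1)(\mu_1/\mu)^r$. ∎

If $2k\in\Lambda$, even the two-vertex network with weights $k$ fails to synchronize. Otherwise, a nonzero point of $\Lambda\cap\mathcal E_\chi$ is interior to every larger ellipse $\mathcal E_{\chi'}$. For a subsystem with simple imaginary-axis eigenvalues, Theorems 1 and 2 then decide every value of $\mu\nu$, with at most one exception.

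### C. Arbitrary Undirected Networks

The growth restriction is now removed. Let $\mathcal K_N$ be the supremum of $\mathcal K(\Gamma)$ over connected undirected networks with at most $N$ vertices and degree at most $k$. Write $\log^+x=\log\max(1,x)$.

**Theorem 3.** *Suppose that the imaginary-axis eigenvalues of $A$ are algebraically simple and that the ellipse condition holds at some $\chi_0>1$. Then*
$$
\lim_{N\to\infty}\frac{\log^+\mathcal K_N}{\log N}=\kappa:=\sup_{\lambda\in\Lambda,\ \chi>1}\frac{2\log^+\rho_\chi(\lambda)}{\log\chi},
$$
*with $\kappa=0$ if $\Lambda$ is empty. Moreover, $\kappa\le2/(\chi_0+1)<1$, and $\kappa>0$ exactly when $\Lambda$ meets the open disc $|\lambda-k|<k$.*

*Proof.* Apply Lemma 5 with $\nu=1$ and $\mu_1=\chi$, taking the largest $R$ with $K\chi^R\le N$. This shows that the lower limit is at least $\kappa$. The criterion for $\kappa>0$ holds because the interiors of the $\mathcal E_\chi$ exhaust the disc.

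For $p>2$, $\beta=1-2/p$ and $x\ge0$, let $\mathcal D(\beta,x)$ be the filled ellipse with center $k$ and semi-axes
$$
k\frac{\cosh(\beta x/2)}{\cosh(x/2)},\qquad k\frac{\sinh(\beta x/2)}{\cosh(x/2)} . \tag{13}
$$
For $x=0$ it is the segment $[0,2k]$. For $x>0$, (12) identifies it with $\{\rho_\chi\ge\chi^{1/p}\}$, where $\chi=e^x$. Its semi-axes are at most $k$ and $k\beta$, so it lies in $\mathcal E_{\chi_0}$ when $\beta=\tau_{\chi_0}$. Since also $\rho_\chi(0)=1$, we obtain $\kappa\le1-\tau_{\chi_0}=2/(\chi_0+1)$.

Fix $p>2$ with $2/p>\kappa$, and put $\mathcal D=\bigcup_{x\ge0}\mathcal D(\beta,x)$. The ellipses shrink to their center as $x\to\infty$, so $\mathcal D$ is compact. The definition of $\kappa$ and the ellipse condition give $\Lambda\cap\mathcal D\subseteq\{0\}$.

We claim that $\mathcal D$ is convex. In the coordinate $\zeta$, the squared support function of $\mathcal D(\beta,x)$ is the ratio in (3). The numerator is strictly concave as a function of $\cosh x$, since its derivative $\beta\sinh(\beta x)/\sinh x$ is strictly decreasing. The denominator is affine in $\cosh x$. So the ratio has a unique maximizer for each $\theta$. Every supporting line of the convex hull of $\mathcal D$ therefore meets that hull within a single ellipse. Hence the boundary of the hull lies in $\mathcal D$. Since $\mathcal D$ is star-shaped about $k$, the claim follows.

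Thus every point outside $\mathcal D$ has $\operatorname{Re}(e^{-\mathrm j\theta}\zeta)>h$ for some $\theta$, with $h$ as in (3). We apply Lemma 4 to $\mathcal D$, using $m_i=1$ throughout, so that $W\le N$. The spectrum of $L_B$ lies in $[0,2k]\subseteq\mathcal D$.

Near the origin, use (10) and Lemma 1(i) with $\chi_0$. The resulting exponent $p(\lambda)$ satisfies $2/p(\lambda)\le K|\lambda|^2$. Choose $\lambda_0\le1$ so that $p(\lambda)\ge\max(6,p)$ for $|\lambda|\le\lambda_0$. The factor $\delta^{-2/p(\lambda)}$ is bounded as before, so (6) gives $\alpha_2^2\le KN^{2/p}$.

On $\mathcal Z$, compactness, Lemma 1(ii) and (5) give $\alpha_1\le KN^{1/p}$. Hence $\mathcal K_N\le KN^{2/p}$. Letting $2/p$ decrease to $\kappa$ completes the proof. ∎

### D. SISO Case and Slowly Growing Graphs

For a minimal single-input single-output (SISO) subsystem, the numerator and denominator of $G$ are coprime, so
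$$
\Lambda\setminus\{0\}=\{-1/G(s):\ \operatorname{Re}s\ge0,\ G(s)\ne0,\infty\}.
$$
The local requirement of [1], $\operatorname{Re}G(\mathrm j\omega)\ge-1/(2k)$, says that $-1/G(\mathrm j\omega)$ avoids the open disc $|\lambda-k|<k$. For a size-independent bound, the disc is replaced by an ellipse.

**Corollary 1.** *Let the subsystem be SISO and minimal, and suppose that $-1/G(s)\notin\mathcal E_{\mu\nu}\setminus\{0\}$ whenever $\operatorname{Re}s\ge0$. Then $\mathcal K$ is bounded on $\mathcal G(k,\mu,\nu,M)$ for every $M$.*

*Proof.* At a multiple imaginary-axis pole, $-1/G$ would vanish to order at least two. It would then map the start of some ray in the right half-plane into the interior of $\mathcal E_{\mu\nu}$. So these poles are simple, and Theorem 1 applies. ∎

The next corollary allows any number of channels. Its hypothesis on $\Lambda$ says exactly that all connected undirected networks of degree at most $k$ synchronize.

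**Corollary 2.** *Suppose that $\Lambda\cap(0,2k]=\emptyset$. Suppose also that $A$ has no imaginary-axis eigenvalue, except possibly a simple one at $0$ where the residue of $G$ has nonzero trace. Then the ellipse condition holds at some $\chi>1$. Consequently, if $\log V(r)=o(r)$, then $\mathcal K$ is bounded over all connected undirected networks of degree at most $k$ whose balls of radius $r$ have at most $V(r)$ vertices.*

*Proof.* If $A$ is Hurwitz, the closed set $\Lambda$ misses a neighborhood of $[0,2k]$, and hence a thin ellipse. Otherwise (8) holds with $s_0=0$, and $c_0$ is real and positive. For $\lambda=x+\mathrm jy\in\mathcal E_\chi$ we have $|\lambda|^2\le x(x+2k\tau_\chi^2)$. Thus
$$
\operatorname{Re}s(\lambda)\le-x\big(c_0-K(x+2k\tau_\chi^2)\big)<0
$$
for $0<x\le x_0$, if $x_0$ and $\tau_\chi$ are small. The other eigenvalues remain stable by continuity. Decreasing $\chi$ further makes the part of $\mathcal E_\chi$ above $[x_0,2k]$ miss $\Lambda$ as well. Apply Theorem 1 with $\mu=\chi$, $\nu=1$ and $M=\sup_rV(r)\chi^{-r}$. ∎

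## V. Example

Consider the planar subsystem studied in [1], with damping $d>0$:
$$
A=\begin{bmatrix}0&1\\0&-d\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad G(s)=\frac1{s^2+ds}.
$$
It represents linearized swing dynamics with identical machines. The local requirement of [1] is $d\ge\sqrt{2k}$.

The polynomial $s^2+ds+x+\mathrm jy$ is Hurwitz exactly when $y^2<d^2x$, so $\Lambda=\{x+\mathrm jy:y^2\ge d^2x\}$. The ellipse condition holds if $d^2\ge2k\tau_\chi^2$. Otherwise, points with $y^2=d^2x$ and small $x>0$ are interior to $\mathcal E_\chi$. Theorems 1 and 2 therefore leave no case undecided.

**Corollary 3.** *For the planar subsystem, $\mathcal K$ is bounded on $\mathcal G(k,\mu,\nu,M)$ for every $M$ if and only if*
$$
d\ \ge\ \sqrt{2k}\;\frac{\mu\nu-1}{\mu\nu+1}.
$$

For instance, undirected graphs with at most three neighbors per vertex satisfy the growth bound with $\mu=2$ and $M=3$. One third of the damping required by the local test then gives a size-independent gain, although that gain may exceed one. For undirected graphs obeying a fixed polynomial growth bound, such as connected subgraphs of a lattice, every $d>0$ suffices.

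Theorem 3 applies for every $d>0$, and its exponent can be evaluated. Write the semi-axes in (13) as $ka$ and $ka'$, with $x>0$. That ellipse meets $\Lambda$ exactly when
$$
\frac{d^2}{2k}\le\max_\phi\frac{a'^2\sin^2\phi}{2(1-a\cos\phi)}=\frac{a'^2}{1+\sqrt{1-a^2}} .
$$
Maximizing over the family, with $\xi=x/2$, gives the function
$$
\Psi(\beta)=\max_{\xi>0}\frac{\sinh^2\beta\xi}{\cosh\xi\,\big(\cosh\xi+\sqrt{\cosh^2\xi-\cosh^2\beta\xi}\big)},
$$
which is continuous and strictly increasing from $(0,1)$ onto $(0,1)$. Hence, for $0<d<\sqrt{2k}$,
$$
\mathcal K_N=N^{\kappa+o(1)},\qquad\kappa=1-\Psi^{-1}\!\Big(\frac{d^2}{2k}\Big).
$$
As the damping falls from the local threshold of [1] to zero, the exponent rises continuously from $0$ toward $1$.
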